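# Accelerated gradient descent: Heuristic restarts keep the $\mathcal O(1/k^2)$ rate for analytic functions of two variables, but not of three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient and function restart strategies of O'Donoghue and Candès are widely used with accelerated gradient descent. Moursi, Pavlovic and Vavasis proved that gradient restarts preserve the $\mathcal O(1/k^2)$ rate in one dimension. We determine the dimensions in which this rate survives for real-analytic convex objectives, using the standard parameters $t_k=(k+2)/2$. In two dimensions both strategies preserve the rate, with a constant depending on the objective and the starting point. In three dimensions both can lose it. We exhibit one convex polynomial and an open set of starting points from which the error is at least a constant times $k^{-2+2/1501}$ at every iteration. The same holds for the Moreau envelope of this polynomial, which is analytic and has a globally Lipschitz gradient.

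## 1 Introduction

Nesterov's accelerated gradient descent (AGD) [9] minimizes a smooth convex function at the rate $\mathcal O(1/k^2)$, but its momentum makes the function values oscillate. O'Donoghue and Candès [10] proposed discarding the momentum whenever a step points uphill or increases the objective. These tests need no parameters and work very well in practice. However, each restart also discards the convergence guarantee accumulated so far.

Moursi, Pavlovic and Vavasis [8] showed that nothing is lost under gradient restarts for functions of one variable. Their argument uses the order of the real line, and they left higher dimensions open.

We answer the question for real-analytic objectives. This class contains polynomials and the logistic, log-sum-exp and pseudo-Huber losses. It excludes functions glued together from pieces fitted to a prescribed trajectory, which are the usual source of counterexamples in convex optimization (see, e.g., [4]).

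Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and differentiable and attains its minimum $f^*$. We write $X_0$ for the starting point and $x^*$ for the minimizer nearest to it, and we assume that
$$\nabla f\text{ is $L$-Lipschitz on the closed ball of radius $2\|X_0-x^*\|$ about $x^*$.}\tag{1}$$
This ball contains all iterates, and every $L$-smooth function satisfies (1).

Theorems 4 and 5 below show that the restarts preserve the $\mathcal O(1/k^2)$ rate for all analytic $f$ satisfying (1) if and only if $n\le2$. In the counterexample, restarted AGD is slower than the classical guarantee for AGD by a power of $k$.

## 2 Framework and Related Works

Dividing $f$ by $L$, we take $L=1$. We use $t_k=(k+2)/2$, so the momentum coefficients are $\beta_0=0$ and $\beta_k=(k-1)/(k+2)$ for $k\ge1$. The *run* of AGD from a point $a$ is given by $x_{-1}=x_0=a$ and
$$d_k=x_k-x_{k-1},\qquad y_k=x_k+\beta_kd_k,\qquad x_{k+1}=y_k-\nabla f(y_k).$$
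Since $d_{k+1}=\beta_kd_k-\nabla f(y_k)$, induction gives, for $k\geq1$,
$$-d_k\in\theta_k\operatorname{conv}\{\nabla f(y_0),\dots,\nabla f(y_{k-1})\},\qquad k/4\le\theta_k\le k.\tag{2}$$
Here $\theta_1=1$ and $\theta_k=(k+2)/4$ for $k\ge2$. The same statement holds with any sequence in place of the gradients.

**Fact 1.** Let $\|a-x^*\|\le\|X_0-x^*\|$. All $x_k$ and $y_k$ lie within $\|a-x^*\|$ of $x^*$. For $m\ge1$ and $z\in\mathbb R^n$,
$$f(x_m)+\tfrac12\|d_m\|^2+\tfrac12\sum_{k<m}(1-\beta_k^2)\|d_k\|^2\le f(a),\tag{3}$$
$$f(x_m)\le f(z)+\frac{2\|a-z\|^2}{(m+1)^2}+\frac{f(z)-f^*}{m+1}.\tag{4}$$

These are standard consequences of the inequality $f(x_{k+1})\le f(x)+\frac12\|x-y_k\|^2-\frac12\|x-x_{k+1}\|^2$ [3, Theorem 10.16], which needs smoothness only on $[y_k,x_{k+1}]$. Taking $x=x_k$ gives (3). Taking $x=x_k+(z-x_k)/t_k$ and setting $z_k=x_k+t_k(y_k-x_k)$ gives
$$t_k^2\big(f(x_{k+1})-f(z)\big)+\tfrac12\|z_{k+1}-z\|^2\le\big(t_{k-1}^2-\tfrac14\big)\big(f(x_k)-f(z)\big)+\tfrac12\|z_k-z\|^2 .$$
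Summing yields (4). The case $z=x^*$ confines the $z_k$, and hence their convex combinations $x_k$ and $y_k$, by induction.

### 2.1 Restarts

The gradient test and the function test of [10] are, respectively,
$$\langle\nabla f(y_k),x_{k+1}-x_k\rangle>0\qquad\text{and}\qquad f(x_{k+1})>f(x_k).\tag{5}$$
The closest result to ours is the one-dimensional theorem of [8]. It needs no analyticity and retains the classical constant.

Bao, Chen, Li and Shen [1] proved linear convergence of gradient restarts under strong convexity, and noted that the extension of [8] to higher dimensions was undetermined. Bao, Chen, Li and Sun [2] constructed strongly convex functions on which the gradient test is never satisfied. In that situation the method is plain AGD and keeps its rate. Hinder and Lubin [7] gave a strongly convex example on which heuristic restarts perform poorly until the iterates are near the minimizer. Our example concerns the asymptotic rate, and its slow phase never ends.

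Other guarantees are obtained by changing the algorithm. Giselsson and Boyd [6] do not reset the parameters $t_k$. Roulet and d'Aspremont [12] use scheduled restarts, or restarts based on $f^*$, under a growth condition.

## 3 Contributions

We treat both tests, and both conventions for the restart point, together.

> **Algorithm 1: AGD with restarts**
>
> **Input:** $X_0\in\mathbb R^n$ and one of the tests in (5).
>
> **Initialization:** $a_0=X_0$.
>
> **Epoch $j\ge0$:** Generate the run from $a_j$ up to the first $k$ at which the test holds. Set $m_j=k+1$ (the last step is kept, as in [8]) or $m_j=k$ (it is discarded). Set $a_{j+1}=x_{m_j}$.

We write $X_N$ for the current iterate after a total of $N$ gradient steps, where a discarded step leaves the iterate unchanged. Lower-case iterates are numbered within an epoch. The last epoch may be infinite.

**Proposition 2.** *Consider a finite epoch from $a$ to $a'=x_m$.*

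*(i) We have $m\ge2$, and $\langle\nabla f(y_i),\nabla f(y_k)\rangle<0$ for some $i<k\le m$.*

*(ii) Suppose that $f$ is $C^2$ and $\|\nabla^2f\|\le\Lambda$ on a convex set containing every $y_k$. Then, for an absolute constant $c>0$,*
$$m\ge\frac1{4\sqrt\Lambda},\qquad f(a')\le f(a)-\frac c\Lambda\|\nabla f(a)\|^2 .$$

*Proof.* (i) Both $\langle\nabla f(y_k),d_{k+1}\rangle$ and $f(x_{k+1})-f(x_k)$ are at most $\beta_k\langle\nabla f(y_k),d_k\rangle$. Either test therefore forces $k\ge2$ and $\langle\nabla f(y_k),d_k\rangle>0$. Now apply (2).

(ii) Let $K=\max\{1,\lfloor 1/(2\sqrt\Lambda)\rfloor\}$. By (2) and induction, for $k<K$,
$$\|y_k-a\|\le(k+1)^2\|\nabla f(a)\|,\qquad \|\nabla f(y_k)-\nabla f(a)\|\le\tfrac14\|\nabla f(a)\|.$$
These gradients make acute angles with each other, so no test holds at $k<K$, and $m\ge K$. Also $\|d_k\|\ge\frac{3k}{16}\|\nabla f(a)\|$ for $k\le K$. Insert this in (3) and use $1-\beta_k^2\ge1/k$. ∎

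**Proposition 3.** *For every $N\ge0$,*
$$f(X_N)-f^*\le\frac{2}{(N+1)^2}\Big(\sum_j\|a_j-x^*\|\Big)^2 .$$

*Proof.* Let $X_N$ be iterate $l$ of epoch $J$, and let $\delta=f(X_N)-f^*$. For $j<J$, (3) and (4) give
$$\delta\le f(a_{j+1})-f^*\le 2\|a_j-x^*\|^2/(m_j+1)^2.$$
Likewise $\delta\le2\|a_J-x^*\|^2/(l+1)^2$. Take square roots and use $N+1\le\sum_{j<J}(m_j+1)+l+1$. ∎

We now state the main results.

**Theorem 4 (two variables).** *Let $n\le2$, and let $f$ be a real-analytic convex function that attains its minimum and satisfies (1). Then every version of Algorithm 1 satisfies*
$$f(X_N)-f^*\le\frac{C}{(N+1)^2}\qquad(N\ge0),$$
*where $C$ depends on $f$ and $X_0$.*

*Proof.* See Appendix A. ∎

For the counterexample, write $x=(u,v,w)$. Given constants $M$ and $M'$, define
$$b(u)=u^6-6u^{10}+(M-15)u^{14},\qquad Q=u^6+3\big(v+b(u)\big)^2,\qquad P=Q^{250}+w^{12},$$
$$f_0=\frac{P^2}{3000}+\frac12u^{2746}(v+u^6)^2w^2+\frac12u^{3000}(w-u^{24})^2,\qquad F=f_0+M'\|x\|^{14000}.\tag{6}$$

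**Theorem 5 (three variables).** *For suitable $M$ and $M'$, the polynomial $F$ is convex on $\mathbb R^3$ and has the unique minimizer $0$. Let $f$ be either $F$ or its Moreau envelope $x\mapsto\min_z\{F(z)+\frac12\|z-x\|^2\}$. There is a nonempty open set $\Omega$ such that, for every $X_0\in\Omega$, assumption (1) holds with $L=1$ and every version of Algorithm 1 satisfies*
$$f(X_N)-f^*\ge c\,(N+1)^{-2+2/1501}\qquad(N\ge0),$$
*where $c>0$ depends on $X_0$. In particular, $N^2(f(X_N)-f^*)\to\infty$.*

*Proof.* See Appendices B and C. ∎

The Moreau envelope is convex and globally $1$-smooth, and it is analytic by the implicit function theorem. It therefore satisfies the standing assumptions of [8]. Adding variables on which $f$ does not depend gives examples for every $n\ge3$.

**Remark 6.** Informally, the iterates in Theorem 5 descend along a curved valley in the $(u,v)$-plane. As they gain speed, inertia carries them outward and across the surface $v+u^6=0$. On that surface the restoring force in $w$ almost vanishes, and the crossing starts a small vibration in $w$. Beyond the surface the stiffness rises again and amplifies the vibration until the test is satisfied. The restart removes the speed, the iterates return to the valley floor, and the cycle repeats. Thus the restarts themselves supply the periodic behavior.

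In the plane there is only one direction transverse to the valley. We show that a premature restart then removes a fixed fraction of the transverse energy, so that few such restarts can occur in a row.

## 4 Conclusion

For analytic convex objectives and $t_k=(k+2)/2$, the $\mathcal O(1/k^2)$ rate of restarted AGD extends from the line to the plane and no further. Neither a polynomial objective nor a generic starting point restores it in three dimensions.

The loss in Theorem 5 is small, and we chose the exponents in (6) to simplify the estimates. We do not know the worst exponent for polynomials, or the least degree at which the rate fails. Theorem 4 gives no bound in terms of $L$ and $\|X_0-x^*\|$ alone, and it makes no claim for nonanalytic functions.

## Appendix A. Proof of Theorem 4

In the appendices, $A\lesssim B$ and $A=O(B)$ mean $A\le CB$ and $|A|\le CB$, with $C$ depending only on $f$. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

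Take $x^*=0\ne X_0$ and $f^*=0$. If the minimizer is not unique, analyticity makes $f$ vanish on a line, and convexity makes it constant in that direction. The problem is then one-dimensional. So we may assume that $0$ is the only minimizer.

By Proposition 3, it suffices to prove $\sum_j\|a_j\|<\infty$ when there are infinitely many epochs. Put $\delta_j=f(a_j)$. By (3) and convexity,
$$\delta_{j+1}\le\delta_j-\tfrac12\|\nabla f(a_j)\|^2\le\delta_j-\delta_j^2/(2\|X_0\|^2).$$
Hence $\delta_j\to0$ and $a_j\to0$.

### A.1 The shape of $f$

The normal form below is the planar case of [13], and (9) is an estimate of the kind used in [5]. We include the proofs.

Let $q\geq2$ be the order of vanishing of $f$ at $0$. The leading homogeneous form is convex and nonnegative, so its zero set is a proper subspace.

If that subspace is $\{0\}$, then $f\asymp\|x\|^q$ and $\|\nabla^2f\|\lesssim\|x\|^{q-2}$ near $0$. In Proposition 2(ii) we can take $\Lambda\asymp\delta_j^{1-2/q}$, and $\|\nabla f(a_j)\|\gtrsim\delta_j^{1-1/q}$. Thus $\delta_j$ decreases geometrically and we are done. This covers $n=1$.

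Otherwise, choose orthonormal coordinates $(u,v)$ in which the subspace is the $u$-axis. Then $f(0,v)\asymp|v|^q$ and $f(u,0)\asymp|u|^p$ for some finite $p>q$. Convexity gives $f\lesssim|u|^p+|v|^q$. So every monomial $u^iv^l$ of $f$ has weight $i/p+l/q\ge1$.

The part of weight one is a limit of rescalings of $f$, so it is convex and nonnegative. Its zero set is convex, meets the axes only at $0$, and is invariant under $(u,v)\mapsto(t^{1/p}u,t^{1/q}v)$ for $t>0$. A point off the axes has a curved orbit, whose convex hull has interior. The zero set is therefore $\{0\}$. Consequently, near $0$,
$$f\asymp|u|^p+|v|^q,\qquad|\partial_u^i\partial_v^lf|\lesssim f^{1-i/p-l/q}\quad(i+l\le2).\tag{7}$$

Let $\varphi(u)$ be the unique minimizer of $f(u,\cdot)$, and set
$$s=v-\varphi(u),\qquad\psi(u)=f(u,\varphi(u)),\qquad f(u,v)=\psi(u)+U(u,s).$$
We also write $U(x)$ for the value of $U$ at a point $x$.

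The function $\varphi$ is a continuous root of $\partial_vf=0$. By Weierstrass preparation and Puiseux's theorem, it is a convergent Puiseux series for small $u>0$. The side $u<0$ is treated in the same way. By (7), $\psi\asymp u^p$ and $|\varphi|\lesssim u^{p/q}$. Differentiating the series gives
$$\psi'\asymp u^{p-1},\qquad|\psi''|\lesssim u^{p-2},\qquad|\varphi^{(i)}|\lesssim u^{p/q-i}\quad(i\le3).\tag{8}$$

Taylor's formula gives
$$U=\sum_{l=2}^{q-1}c_l(u)s^l+c_q(u,s)s^q.$$
Here $c_q$ is continuous, $c_q(0,0)>0$, and $\partial_uc_q$ is bounded. The other coefficients are Puiseux series, so $|uc_l'|\lesssim|c_l|$. Put $H(u,S)=\sum_{l=2}^{q-1}|c_l(u)|S^l+S^q$. For small $u>0$ and small $s$,
$$U\asymp H(u,|s|),\qquad s\,\partial_sU\asymp H(u,|s|),\qquad|u\,\partial_uU|\lesssim H(u,|s|).\tag{9}$$
The upper bounds on $U$ and $\partial_uU$ are immediate. For the lower bound on $U$, convexity gives $U(u,s)=\max_{0\le t\le1}|U(u,ts)|$. Replace $c_q$ by $c_q(0,0)$, at a cost $o(|s|^q)$, and use the equivalence of norms on polynomials in $t$ of degree at most $q$. The middle estimate follows from $U(u,s)\le s\,\partial_sU(u,s)\le U(u,2s)$. Finally, $H(u,S)\asymp H(r,S)$ for $r/2\le u\le2r$.

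### A.2 One epoch

**Lemma 7.** *There is $c>0$ such that every finite epoch from $a$ to $a'$ with sufficiently small $\delta=f(a)$ satisfies at least one of the following:*

*(a) $f(a')\le(1-c)\delta$;*

*(b) $U(a)\ge c\delta^2$ and $U(a')\le(1-c)U(a)$.*

*Proof.* We use small constants $\varepsilon,\vartheta\in(0,1)$, and then take $\delta$ small in terms of them. Implied constants do not depend on $\varepsilon$ or $\vartheta$. By (3) and (7), $\|d_k\|\le\sqrt{2\delta}$, and all $x_k,y_k$ lie in a box $|u|\lesssim\delta^{1/p}$, $|v|\lesssim\delta^{1/q}$.

**Step 1: two cases that give (a).** If $U(a)\ge\delta/2$, convexity gives $|\partial_vf(a)|\gtrsim\delta^{1-1/q}$. Proposition 2(ii) with $\Lambda\asymp\delta^{1-2/q}$ yields (a).

Otherwise $\psi>\delta/2$ at $a$. By symmetry, let the first coordinate of $a$ be $r>0$, so that $r\asymp\delta^{1/p}$. Set
$$g=\delta/r,\qquad\eta=\sqrt\delta/r,\qquad\tau=r^{p/q-1}.$$
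Both $\eta$ and $\tau$ tend to zero with $\delta$, and we assume $\tau\le\varepsilon\vartheta$. Let $a'=x_m$. If $m\eta\ge\varepsilon$, then (4) with $z=(1-\theta)a$ gives
$$f(a')\le\big(1-\theta+C\theta^2/\varepsilon^2+\eta/\varepsilon\big)\delta.$$
Taking $\theta$ to be a small multiple of $\varepsilon^2$ yields (a). From now on $m\eta<\varepsilon$, and we prove (b).

**Step 2: the transverse recursion.** Let $(u_k,s_k)$ and $(\tilde u_k,\tilde s_k)$ be the $(u,s)$-coordinates of $x_k$ and $y_k$. For $k\le m$ the numbers $u_k,\tilde u_k$ lie in $[r/2,2r]$. Put $h_k=s_k-s_{k-1}$ and $\Delta_k=u_k-u_{k-1}$. Then $s_k+\beta_kh_k=\tilde s_k+e_k$, where
$$e_k=\varphi(\tilde u_k)-\varphi(u_k)-\beta_k\big(\varphi(u_k)-\varphi(u_{k-1})\big)=\tfrac12(\beta_k+\beta_k^2)\varphi''(u_k)\Delta_k^2+O(\tau g\eta).$$
We have $\partial_vf=\partial_sU$ and $\partial_uf=\psi'+\partial_uU-\varphi'\partial_sU$. So for $k<m$ the mean value theorem gives
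$$s_{k+1}=\tilde s_k-\lambda_k\partial_sU(\tilde u_k,\tilde s_k)+b_k+\zeta_k,$$
where, for some $\xi_k$ between $\tilde u_k$ and $u_{k+1}$,
$$\lambda_k=1+\varphi'(\xi_k)\varphi'(\tilde u_k),\qquad b_k=\varphi'(\xi_k)\psi'(\tilde u_k),\qquad\zeta_k=\varphi'(\xi_k)\,\partial_uU(\tilde u_k,\tilde s_k).$$

Since $|\partial_uf|\lesssim g$ by (7), inequality (3) gives
$$\sum_{k<m}|\Delta_{k+1}^2-\Delta_k^2|\lesssim\sum_{k<m}(1-\beta_k^2)\Delta_k^2+m\sqrt\delta\,g\lesssim\delta.$$
Combining this with (8) and the monotonicity of $\beta_k$, we obtain, throughout the epoch,
$$|\lambda_k-\lambda_{k-1}|\lesssim\eta,\qquad\max_k\big(|e_k|+|b_k|\big)+\sum_k\big(|e_k-e_{k-1}|+|b_k-b_{k-1}|\big)\lesssim\tau g.\tag{10}$$

Define the convex functions $V_k(s)=\lambda_kU(\tilde u_k,s-e_k)+(e_k-b_k)s$. The recursion becomes
$$h_{k+1}=\beta_kh_k-G_k,\qquad G_k=V_k'(s_k+\beta_kh_k)-\zeta_k.\tag{11}$$
This is an AGD step for $V_k(s)-\zeta_ks$. If $\mu\le V_k''\le\ell$ on the range involved, Taylor expansion at $s_k+\beta_kh_k$ gives
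$$V_k(s_{k+1})+\tfrac12h_{k+1}^2\le V_k(s_k)+\tfrac{1-\mu}2\beta_k^2h_k^2+\tfrac{\ell-1}2G_k^2+\zeta_kh_{k+1}.$$
Here $V_k''=\partial_v^2f(0)+o(1)$. If $\partial_v^2f(0)<1$, take $\mu=0$, $\ell=1$ and $\kappa=1/2$. If $\partial_v^2f(0)=1$, take $\mu=1/2$, $\ell=11/10$ and $\kappa=2/5$, and use $G_k^2\le2h_{k+1}^2+2\beta_k^2h_k^2$. In both cases
$$V_k(s_{k+1})+\kappa h_{k+1}^2\le V_k(s_k)+\kappa\beta_k^2h_k^2+\zeta_kh_{k+1}.\tag{12}$$

**Step 3: the transverse energy.** Abbreviate $H(S)=H(r,S)$. The ratio $H(S)/S$ is increasing, and it is $O(S)$ for small $S$. Let $S$ be the least number with $S\ge|s_0|$ and $H(S)/S\ge\vartheta g$. Put
$$\Gamma=H(S)/S,\qquad\bar S=\max\{S,|s_1|,\dots,|s_m|\}.$$
Then $\tau g\le\varepsilon\Gamma$ and $\Gamma\lesssim S\le\bar S\lesssim\delta^{1/q}\asymp\tau r$. In particular $|e_k|+|\tilde s_k|\lesssim\bar S$. By (9) and (10),
$$\sum_{1\le k<m}|V_k(s_k)-V_{k-1}(s_k)|\lesssim m\eta H(\bar S)+\tau g\bar S\lesssim\varepsilon H(\bar S).$$
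The same bound holds for $|V_0(s_0)-U(a)|$ and for $|V_{l-1}(s_l)-U(x_l)|$ with $1\le l\le m$. It also holds for $\sum_{k<m}|\zeta_kh_{k+1}|$, because $|\zeta_k|\lesssim H(\bar S)/r$ and $|h_{k+1}|\lesssim\sqrt\delta$. Summing (12) gives
$$U(x_l)+\kappa\sum_{k=1}^l\frac{h_k^2}k\le U(a)+C\varepsilon H(\bar S)\qquad(l\le m).\tag{13}$$

By (9), this implies $H(\bar S)\lesssim H(S)+\varepsilon H(\bar S)$. For small $\varepsilon$ we get $H(\bar S)\lesssim H(S)$, and hence $\bar S\lesssim S$. It follows that, for $k\le m$,
$$|\partial_vf(y_k)|\lesssim\Gamma,\qquad\partial_uf(y_k)=\psi'(\tilde u_k)+O(\tau\Gamma).$$
As $\psi'(\tilde u_k)\asymp g$, there is $c_1>0$ with
$$\partial_uf(y_i)\,\partial_uf(y_k)\ge c_1g^2-C\tau^2\Gamma^2\qquad(i,k\le m).\tag{14}$$

**Step 4: the restart costs transverse energy.** Suppose that $S>|s_0|$. Then $\Gamma=\vartheta g$, and every inner product of two gradients in the epoch is at least $(c_1-C\vartheta^2)g^2$. For small $\vartheta$ this contradicts Proposition 2(i). Therefore $S=|s_0|$, and
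$$U(a)\asymp H(S)\gtrsim\Gamma^2\ge\vartheta^2\delta^2.$$

We have $G_k=\partial_vf(y_k)+O(\varepsilon\Gamma)$, so (11) gives $|\tilde s_k-s_0|\lesssim k^2\Gamma$. As long as $|\tilde s_k-s_0|\le S/2$, (9) shows that $\partial_vf(y_k)$ and $G_k$ have the sign of $s_0$ and modulus $\asymp\Gamma$. This cannot persist for all $k\le m$, by (14) and Proposition 2(i).

Let $k_0\le m$ be the first index with $|\tilde s_{k_0}-s_0|>S/2$. Then $k_0^2\gtrsim S/\Gamma$. Applying (2) to (11) gives $|h_k|\gtrsim k\Gamma$ for $k\le k_0$. Thus
$$\sum_{k=1}^{m}h_k^2/k\gtrsim k_0^2\Gamma^2\gtrsim H(S).$$
For small $\varepsilon$, inequality (13) with $l=m$ now yields (b). ∎

### A.3 End of the proof

Fix a large $j$. As long as the restart values remain above $(1-c)\delta_j$, every epoch is of type (b). During those epochs $U$ decreases geometrically from at most $\delta_j$, while remaining $\gtrsim\delta_j^2$. So there are only $O(\log(1/\delta_j))$ of them.

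It follows that $\delta_j\le Ce^{-c'\sqrt j}$ for some $C,c'>0$. By (7), $\|a_j\|\lesssim\delta_j^{1/p}$ for large $j$, and this is summable. ∎

## Appendix B. The polynomial

### B.1 Choice of $M$

Let $\mathcal D=\frac{d^2}{dt^2}+\frac3t\frac d{dt}$, the operator in the continuous model of AGD [14]. The solution of $\mathcal DJ+J=0$ with $J(0)=1$ and $\dot J(0)=0$ is
$$J(t)=\frac{2J_1(t)}t=\frac2\pi\int_{-1}^1\cos(t\xi)\sqrt{1-\xi^2}\,d\xi,$$
where $J_1$ is the Bessel function. The integral formula and the Bessel asymptotics [11] give absolute constants $c_0,C_0>0$ with
$$|J(t)|\le1-c_0\min\{1,t^2\},\qquad|J(t)|+|\dot J(t)|\le C_0t^{-3/2}.$$

Put $C_1=75/c_0$ and $T=\sqrt{8M/15}$. For $|Y|\le C_1M$, define
$$S_Y(t)=\tfrac{15}8t^2-M+YJ(t).$$
This function solves $\mathcal DS_Y+S_Y=\frac{15}8t^2-(M-15)$. For $M\ge1$ we have $(T+4)^2\le25M$, and therefore
$$|S_Y(t)+M|\le C_1M-t^2\qquad(0\le t\le T+4).\tag{15}$$

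Near $t=T$, the terms $YJ$ and $Y\dot J$ are at most an absolute multiple of $M^{1/4}$, while the parabola has slope of order $M^{1/2}$. We fix $M$ so large that $T\ge4$ and, for all $|Y|\le C_1M$,
$$\dot S_Y\ge2\ \text{ on }[T-3,T+3],\qquad S_Y(T-1)\le-1,\qquad S_Y(T+1)\ge1.\tag{16}$$

### B.2 Convexity and size

Let $\rho(x)=\max\{|u|,|v|^{1/3},|w|^{1/125}\}$. Near $0$ we have $P\asymp\rho^{1500}$. Let $D$ denote differentiation in a fixed direction $(\bar u,\bar v,\bar w)$. Since $b'=O(|u|^5)$ and $b''=O(u^4)$, near $0$ we have
$$D^2Q=\big(30u^4+6(v+b)b''\big)\bar u^2+6(\bar v+b'\bar u)^2\gtrsim u^4\bar u^2+\bar v^2.$$
Hence
$$D^2(P^2)\gtrsim E:=\rho^{1500}u^{1494}(u^4\bar u^2+\bar v^2).$$

The other two terms of $f_0$ have the form $\frac12A^2B^2$, and
$$D^2\big(\tfrac12A^2B^2\big)=(A\,DB+2B\,DA)^2-3B^2(DA)^2+AB^2D^2A+A^2B\,D^2B.$$
For $A=u^{1373}(v+u^6)$ and $B=w$, the last three terms are
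$$O\big(\rho^{250}(u^{2744}\rho^6\bar u^2+u^{2746}\bar v^2)\big)=O(\rho^2E).$$
For $A=u^{1500}$ and $B=w-u^{24}$, they are $O(\rho^{48}u^{2998}\bar u^2)=O(\rho^{48}E)$.

So $f_0$ is convex on a ball about $0$. Outside that ball $\|\nabla^2f_0\|\lesssim\|x\|^{13998}$, because $\deg f_0\le14000$. Thus $F$ is convex on $\mathbb R^3$ for large $M'$, which we now fix. Clearly $F(0)=0$, and $F>0$ elsewhere.

Give $u,v,w$ the weights $1,3,125$. Every monomial of $f_0$ has weight at least $3000$. Near $0$, both choices of $f$ in Theorem 5 satisfy
$$\begin{gathered}f\asymp\rho^{3000},\qquad|\partial_uf|\lesssim\rho^{2999},\qquad\|\nabla f\|\lesssim\rho^{2875},\qquad\|\nabla^2f\|\lesssim\rho^{2750},\\ |f-f_0|+\|\nabla f-\nabla f_0\|\lesssim\rho^{5000}.\end{gathered}\tag{17}$$
For $F$ this is immediate. For the envelope, let $z$ be the proximal point of $x$. Then $\|z-x\|\le\|\nabla F(x)\|$, $\nabla f(x)=\nabla F(z)$ and $\|\nabla^2f(x)\|\le\|\nabla^2F(z)\|$. Also $0\le F-f\le\frac12\|\nabla F\|^2$. These facts give (17).

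In particular, (1) holds with $L=1$ when $X_0$ is near $0$.

## Appendix C. Proof of Theorem 5

Write $s=v+u^6$. For a sufficiently small $r_0>0$, let
$$\Omega=\Big\{x:\ 0<u<r_0,\quad\Big|\frac s{u^{14}}+M\Big|<C_1M,\quad f(x)<\frac{u^{3000}}{3000}+u^{3001}\Big\}.$$
If the first two conditions hold, then $|v+b(u)|\lesssim u^{10}$, and so
$$f(u,v,0)=u^{3000}/3000+O(u^{3014}).\tag{18}$$
Thus the open set $\Omega$ is nonempty.

Consider the run from $a\in\Omega$. Let $r$ be the first coordinate of $a$, and put $h=r^{1497}$. We show that the epoch has at most $(T+4)/h$ steps and ends in $\Omega$. All estimates are uniform in $a$ and concern times $0\le t\le T+4$.

### C.1 Interpolating the run

By (3) and (17), all $x_k$ and $y_k$ lie in a box $\rho\lesssim r$. Using also (2), we get
$$\|d_k\|\lesssim\min\{r^{1500},kr^{2875}\},\qquad\|d_{k+1}-d_k\|\lesssim r^{2875}.$$
For $t=(k+\theta)h$ with $0\le\theta\le1$, define
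$$x(t)=x_k-\tfrac12(1-\theta)^2d_k+\tfrac12\theta^2d_{k+1}.$$
This curve is $C^1$ and piecewise quadratic, with $x(0)=a$, $\dot x(0)=0$ and $\|\dot x\|\lesssim r^3$. It lies within $O(r^{1500})$ of $x_k$ and $y_k$. It is a convex combination of $x_{k-1},x_k,x_{k+1}$, so $f(x(t))\le f(a)$.

The AGD recursion reads $h^2\ddot x=-\frac3{k+2}d_k-\nabla f(y_k)$. Moreover
$$\Big\|\frac{\dot x}t-\frac{d_k}{(k+2)h^2}\Big\|\lesssim\frac{r^{2875}}{(k+1)h^2},\qquad\|\nabla f_0(x(t))-\nabla f(y_k)\|\lesssim r^{4250}.$$
Hence, almost everywhere,
$$\mathcal Dx=-h^{-2}\nabla f_0(x)+R(t),\qquad\|R(t)\|\lesssim r^{1256}+\frac{r^{1378}}{t+h}.\tag{19}$$
In particular $\int_0^{T+4}\|R\|\le r^{1200}$, and $\|R(t)\|\le r^{1200}$ for $t\ge1$.

If the gradient test fails at $k$, then $\langle\nabla f(y_k),d_{k+1}\rangle\le0$. If the function test fails, convexity gives $\langle\nabla f(x_k),d_{k+1}\rangle\le0$. In either case the same estimates yield
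$$h^{-2}\langle\nabla f_0(x(t)),\dot x(t)\rangle\le r^{1200}\qquad\big(kh\le t\le(k+1)h\big).\tag{20}$$

### C.2 The motion in $u$ and $v$

Write $x(t)=(u,v,w)(t)$ and $S(t)=s(t)/r^{14}$. By (2) and (17), $|\dot u|\lesssim r^5t$, so $u=r(1+O(r^4t^2))$.

Since $f(x(t))\le f(a)$, we have $u^{1500}\le Q^{250}\le P\le r^{1500}(1+O(r))$. Thus
$$\mu:=h^{-2}PQ^{249}=1+O(r).$$
Differentiate (6), and use $|s|\lesssim r^3$ and $|w|\lesssim r^{125}$:
$$\begin{aligned}h^{-2}\partial_uf_0&=\mu\big(u^5+(v+b)b'\big)+O(r^4|s|+r^{53}),\\ h^{-2}\partial_vf_0&=\mu(v+b)+O(r^2|s|).\end{aligned}\tag{21}$$

We need one elementary estimate. If $\mathcal DZ+\iota Z=e$ with $\iota\in\{0,1\}$ and $Z(0)=\dot Z(0)=0$, then differentiating $\dot Z^2+\iota Z^2$ gives
$$|\dot Z(t)|\le\int_0^t|e|,\qquad|Z(t)|\le t\int_0^t|e|.\tag{22}$$
By (19) and (21), $\mathcal Du=-r^5+O(r^6+\|R\|)$. Therefore
$$\dot u=-\tfrac14r^5t+O(r^6t+r^{1200}).\tag{23}$$

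Next, $\mathcal Ds=\mathcal Dv+6u^5\mathcal Du+30u^4\dot u^2$. The polynomial $b$ was chosen so that $v+b+6u^{10}=s+(M-15)u^{14}$. So (19), (21) and (23) give
$$\mathcal DS+S=\tfrac{15}8t^2-(M-15)+O\big(r(1+|S|)+r^{-14}\|R\|\big).$$
Let $Y=S(0)+M$, so that $|Y|<C_1M$. Applying (22) to $S-S_Y$ shows first that $S$ is bounded, and then that
$$|S-S_Y|\lesssim rt^2+r^{1100},\qquad|\dot S-\dot S_Y|\lesssim r.\tag{24}$$

By (16), $S$ has a zero $t_\circ\in(T-1,T+1)$. On $[t_\circ-2,t_\circ+2]$ we have
$$1\le\dot S\lesssim1,\qquad|\ddot S|\lesssim1,\qquad|\dot u|+|\ddot u|\lesssim r^5.\tag{25}$$

### C.3 The crossing forces a restart

**Lemma 8.** *For $\kappa>0$, the equation $W''+\kappa^2\sigma^2W=1$ has no solution in $L^2(\mathbb R)$.*

*Proof.* The Fourier transform $\widehat W\in L^2$ would satisfy $\kappa^2\widehat W''+\xi^2\widehat W=0$ on each open half-line. The solutions of this equation are the combinations of $|\xi|^{1/2}J_{\pm1/4}(\xi^2/2\kappa)$. By the Bessel asymptotics, a nonzero one oscillates with amplitude of order $|\xi|^{-1/2}$, and so is not square integrable. Hence $W=0$, which is not a solution. ∎

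**Lemma 9.** *If $r_0$ is small enough, then for every $a\in\Omega$ each test in (5) holds at some $k\le(T+3)/h$.*

*Proof.* Otherwise there is a sequence of runs with $r\to0$ for which (20) holds on $[0,T+3]$. By (21), (23) and (24), the $u$ and $v$ terms in (20) are $O(r^{10})$. Hence
$$h^{-2}\,\partial_wf_0\;\dot w\le Cr^{10}.\tag{26}$$

**Step 1: rescaling.** Set $t=t_\circ+r^{55}\sigma$ and $w=r^{140}W(\sigma)$, for $|\sigma|\le2r^{-55}$. Primes now denote $d/d\sigma$. We have
$$\partial_wf_0=u^{2746}s^2w+\big(u^{3000}+\tfrac1{125}Pw^{10}\big)w-u^{3024}.$$
So (19) becomes
$$W''+(\omega^2+\chi)W=\gamma+O\big(r^{55}|W'|+r^{1000}\big),\tag{27}$$
where
$$\omega=r^{-55}(u/r)^{1373}S,\qquad\gamma=(u/r)^{3024},\qquad0\le\chi\lesssim r^{116}+r^{16}W^{10}.$$
By (25),
$$\omega(0)=0,\qquad\omega'\asymp1,\qquad|\omega''|+|\gamma'|\lesssim r^{55},\qquad|\gamma''|\lesssim r^{110},\qquad\gamma=1+O(r^4).$$

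The bound $\|\dot x\|\lesssim r^3$ gives $|W'|\lesssim r^{-82}$. Thus (27) and (26) imply
$$|W''+(\omega^2+\chi)W|\le C_2r^{-27},\qquad(\omega^2+\chi)WW'\le C_2r^{-105}\tag{28}$$
for a constant $C_2$.

**Step 2: without a restart, $W$ is small on both sides of the crossing.** Consider either of the two intervals on which $r^{-55}\le|\sigma|\le2r^{-55}$. There $\omega^2\ge2\nu^2$ for some $\nu\asymp r^{-55}$.

Every subinterval $[\sigma_0,\sigma_0+\pi/\nu]$ contains a point with $|W|\le C_2r^{-27}/\nu^2\lesssim r^{83}$. If not, we may assume that $W$ exceeds this bound throughout, and then $W''+\nu^2W<0$ by (28). This is impossible, because
$$\int_{\sigma_0}^{\sigma_0+\pi/\nu}(W''+\nu^2W)\sin\big(\nu(\sigma-\sigma_0)\big)\,d\sigma=\nu\big(W(\sigma_0)+W(\sigma_0+\pi/\nu)\big)>0 .$$

The second inequality in (28) gives $(W^2)'\le Cr^5$. So $|W|\lesssim r^{30}$ on the interval of length $r^{55}$ following such a point. By the mean value theorem, we obtain points $\sigma_-<0<\sigma_+$ with
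$$|\sigma_\pm|\asymp r^{-55},\qquad|W(\sigma_\pm)|\lesssim r^{30},\qquad|W'(\sigma_\pm)|\lesssim r^{-25}.\tag{29}$$

**Step 3: transporting these bounds inward.** We use the Liouville–Green amplitude [11]. For $|\sigma|\ge1$, put
$$\alpha=|\omega|^{-1/2},\qquad Z=W-\gamma/\omega^2,\qquad z=\alpha Z'-\alpha'Z+\mathrm iZ/\alpha.$$
Direct differentiation gives
$$z'=\mathrm i|\omega|z+\alpha(Z''+\omega^2Z)-\alpha''Z.$$
The bounds in Step 1 give
$$|Z|\le\alpha|z|,\qquad\alpha|Z'|\lesssim|z|,\qquad|\alpha\alpha''|\lesssim|\sigma|^{-3},\qquad|(\gamma/\omega^2)^{(i)}|\lesssim|\sigma|^{-2-i}\quad(i\le2).$$

As long as $|W|\le1/r$, we have $\chi\lesssim r^6$, and (27) yields
$$\Big|\frac{d|z|}{d\sigma}\Big|\lesssim\Big(|\sigma|^{-3}+r^{55}+\frac{r^6}{|\sigma|}\Big)|z|+|\sigma|^{-9/2}+r^6|\sigma|^{-5/2}+r^{1000}.$$
The coefficient of $|z|$ has bounded integral over $1\le|\sigma|\le2r^{-55}$. Also $|z(\sigma_\pm)|\lesssim r^{5/2}$ by (29). Gronwall's inequality, applied from $\sigma_\pm$ toward the origin, gives
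$$|z(\sigma)|\lesssim r^2+|\sigma|^{-7/2},\qquad|W(\sigma)|\lesssim r^2+\sigma^{-2}.\tag{30}$$
This improves on the provisional bound $|W|\le1/r$. By continuity, (30) therefore holds on $[\sigma_-,-1]\cup[1,\sigma_+]$.

In particular, $W(-1)$ and $W'(-1)$ are bounded. The same continuity argument, applied to (27), bounds $W$ and $W'$ on $[-1,1]$.

**Step 4: the limit.** The functions $W,W',W''$ are uniformly bounded on each compact interval. Along a subsequence, $\omega'(0)\to\kappa>0$ and $W$ converges in $C^1_{\rm loc}(\mathbb R)$. By (27), the limit solves $W''+\kappa^2\sigma^2W=1$. By (30), it is $O(\sigma^{-2})$ at both ends. This contradicts Lemma 8. ∎

### C.4 The epoch ends in $\Omega$

Let $a'=x_m$, with first coordinate $r'$, and put $t=mh$. Lemma 9 and Proposition 2(ii) with $\Lambda\asymp r^{2750}$ give
$$r^{122}\lesssim t\le T+4.$$
We verify the three conditions defining $\Omega$, recalling that $\|a'-x(t)\|\lesssim r^{1500}$.

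First, (23) gives $r-r'\asymp r^5t^2$. Hence $0<r'<r_0$.

Second, (15) and (24) give
$$\Big|\frac{s(a')}{r'^{14}}+M\Big|\le C_1M-t^2+O(rt^2+r^{1100})<C_1M .$$

Third, let $e(x)=f(x)-u^{3000}/3000$. Then
$$e(a')=e(a)-\big(f(a)-f(a')\big)+O(r^{3004}),\qquad r'^{3001}=r^{3001}+O(r^{3005}).$$
If $e(a)\le r^{3001}/2$, this gives $e(a')<r'^{3001}$ at once. Otherwise, (18) shows that setting the last coordinate of $a$ to zero lowers $f$ by $\gtrsim r^{3001}$. That coordinate is $O(r^{125})$, so convexity gives $|\partial_wf(a)|\gtrsim r^{2876}$. Proposition 2(ii) then yields
$$f(a)-f(a')\gtrsim r^{5752-2750}=r^{3002}.$$
This dominates the error terms, and again $e(a')<r'^{3001}$. Therefore $a'\in\Omega$.

### C.5 The rate

By induction, every epoch starts in $\Omega$ and has $O(1/h)$ steps. In an epoch starting at first coordinate $r$, all iterates have first coordinate $\asymp r$. By (2) and (17), each step changes that coordinate by $O(r^{2999}/h)=O(r^{1502})$.

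Let $u_N>0$ be the first coordinate of $X_N$. We have shown that $|u_{N+1}-u_N|\lesssim u_N^{1502}$. Hence $u_N^{-1501}\le u_0^{-1501}+CN$, and (17) gives
$$f(X_N)-f^*\gtrsim u_N^{3000}\ge\big(u_0^{-1501}+CN\big)^{-3000/1501}.$$
Since $3000/1501=2-2/1501$, the proof is complete. ∎

**Additional reference for Appendix B**

14. W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *J. Mach. Learn. Res.* 17, 2016.
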